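# Restricted Chase Termination by Cycle Testing: an Exponential Threshold and Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Zhang and You proposed to certify termination of the restricted chase by testing the activeness of rule cycles in which no rule occurs more than $k+1$ times. The resulting classes $k\text{-}\mathsf{safe}(\Phi_\Delta)$, where $\Delta$ is an acyclicity condition for the skolem chase, are stated to form an ascending hierarchy of terminating rule sets. We determine what this approach can achieve. For every $\Delta$, the classes as defined strictly descend from $k=1$ on, and each contains non-terminating rule sets. The least $k$ for which the test is sound on all rule sets of size at most $n$ is $2^{\Theta(n)}$. The lower bound already holds for OWL 2 EL ontologies. Counting cycles differently cannot remove the cost: every sound termination criterion that accepts all rule sets without an active cycle is coNExpTime-hard, and this bound is attained. Finally, we define a different hierarchy that is sound and ascending. Its membership problem is in $\Pi_2^p$ when $k$ is unary and $\Delta$ is decidable in polynomial time.

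**Keywords:** Existential Rules, Restricted Chase, Termination Analysis, Lower Bounds

## 1 Introduction

Existential rules are implications $\phi(\mathbf x,\mathbf y)\to\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$ between conjunctions of atoms. They serve as database constraints and as an ontology language. The chase applies them to a database until all are satisfied. If it stops, conjunctive queries can be evaluated directly on its result (Fagin et al. 2005).

The skolem chase fires a rule whenever its body matches. The restricted chase fires it only if the head is not yet satisfied, so it stops more often and is harder to analyze. Its termination for all databases and all fair orders is $\Pi^1_1$-complete (Carral et al. 2025), and one has to rely on sufficient conditions.

Karimi, Zhang and You (2020), cited below as [KZY], gave a general way to build such conditions. Start with an acyclicity condition $\Delta$ for the skolem chase. Consider the *$k$-cycles*: the sequences of rules that begin and end with the same rule, and whose most frequent rule occurs $k+1$ times. Accept if no $k$-cycle that violates $\Delta$ can be executed, on any database, with its last step depending on its first. Theorems 5 and 7 of [KZY] state that accepted rule sets terminate, that the accepted class grows with $k$, and that the test is in PSpace when $\Delta$ is in PTime.

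Consider, however, two panels that appoint each other. The three members of a panel are asked to sign, and once all have signed, a new panel is formed on the other side. For $i\in\{0,1\}$ and $\bar\imath=1-i$, the rules are

$$
\begin{array}{ll}
s_i: & \mathrm{Asked}_i(x)\to \mathrm{Signed}_i(x)\\[2pt]
r_i: & \mathrm{Panel}_i(x,y,z),\mathrm{Signed}_i(x),\mathrm{Signed}_i(y),\mathrm{Signed}_i(z)\\
& \quad\to\exists u,v,w\ \mathrm{Next}(x,u),\mathrm{Panel}_{\bar\imath}(u,v,w),\mathrm{Asked}_{\bar\imath}(u),\mathrm{Asked}_{\bar\imath}(v),\mathrm{Asked}_{\bar\imath}(w).
\end{array}
$$

This process never ends. Yet a step can depend on an earlier step of the same rule only after a freshly created panel has signed, which takes three applications of one $s_i$. So no 1-cycle is active, and the test accepts for $k=1$. The example raises two questions. How large must $k$ be? And could a better way of counting keep the test cheap?

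Our contributions are the following.

1. For every $\Delta$ and $k\ge1$, level $k+1$ is strictly contained in level $k$, and every level contains a non-terminating rule set (Theorem 4).
2. The least level that is sound for all rule sets of size at most $n$ is $2^{\Theta(n)}$ (Theorems 6 and 8).
3. Every sound criterion that accepts all rule sets without an active cycle is coNExpTime-hard, even for constant-free single-head rules of arity at most six (Theorem 11). The bound is attained (Theorem 12). For $\Delta$ in PTime and unary $k$, the original test is $\Pi_2^p$-complete (Theorem 13).
4. There is a sound ascending hierarchy above every $\Delta$. For $\Delta$ in PTime and unary $k$, its membership problem is in $\Pi_2^p$. It accepts every rule set without an active cycle by an exponential level (Theorem 15).

Section 2 fixes the definitions, and Section 3 reviews earlier work. Sections 4 to 7 prove the four contributions in order. Section 8 discusses their consequences, and Section 9 concludes.

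## 2 Preliminaries

An *instance* is a set of atoms over constants and nulls. A *database* is a finite instance without nulls. Predicates have positive arity. Rules have non-empty bodies and heads and may contain constants. The *frontier* of a rule consists of the variables shared by its body and head.

For a finite rule set $R$, let $|R|$ be the number of rules, and let the *size* $\|R\|$ be the sum of the arities of all atom occurrences. Let $b_r$ be the number of body atoms of $r$, and let $b=\max_{r\in R} b_r$.

### 2.1 Derivations and Chains

A *trigger* on $I$ is a pair $(r,h)$, where $h$ is a homomorphism from $body(r)$ to $I$. Its *triggering atoms* are $h(body(r))$. It is *active* on $I$ if no extension of $h$ maps $head(r)$ into $I$. Its *output* is $h(head(r))$, with fresh nulls for the existential variables.

We often use the following fact. Let $g$ be a map on terms that fixes the constants of $R$ and satisfies $g(I)\subseteq J$. For every trigger $(r,h)$ on $I$,

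$$(r,g\circ h)\text{ is active on }J\ \Longrightarrow\ (r,h)\text{ is active on }I.\tag{1}$$

Indeed, $g$ would carry a match of the head in $I$ to one in $J$.

**Definition 1.** A *derivation* from a database $I_0$ is a finite or infinite sequence of *steps* $t_1,t_2,\dots$, where $t_i$ is an active trigger on $I_{i-1}$, and $I_i$ is $I_{i-1}$ together with the output of $t_i$. The step $t_i$ *produces* the atoms of $I_i\setminus I_{i-1}$. It is a *parent* of $t_j$ if it produces a triggering atom of $t_j$. A *chain* is a sequence of steps, each a parent of the next. *Ancestors* and *descendants* are defined by transitive closure.

A step of rule $r$ has at most $b_r$ parents. When we start a derivation in the middle of another, we regard the nulls already present as fresh constants. Naming nulls by skolem terms embeds every derivation in the skolem chase. Thus a rule set with an infinite derivation has an infinite skolem chase.

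Let $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ be the class of rule sets without a fair infinite derivation. A criterion is *sound* if it accepts only such rule sets. Let $\mathsf{FES}\supseteq\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ be the class of rule sets that have a finite universal model with every database. Our positive results exclude all infinite derivations, and our non-terminating examples lie outside $\mathsf{FES}$. Fairness therefore plays no role.

**Lemma 1.** The following are derivations, with the same parent relation among their steps:

(i) any suffix of a derivation, started from the instance reached before it;

(ii) any set $X$ of steps closed under parents, taken in the original order and started from $I_0$. Here $I_0$ may be reduced to those of its atoms that are triggering atoms of steps in $X$.

*Proof.* Part (i) is immediate. In (ii), every triggering atom of a step in $X$ is in the database or was produced in $X$, and in the latter case it first appears at the same step as before. The instance before each step can only shrink, so the step stays active by (1). ∎

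The *rank* of a step is the number of steps in a longest chain ending in it.

**Lemma 2.** A derivation has finitely many steps of each rank. An infinite derivation contains an infinite chain.

*Proof.* No trigger is applied twice. A step of rank $d+1$ uses only database atoms and atoms produced at rank at most $d$, so the first claim follows by induction. Every step of rank $d+1>1$ has a parent of rank $d$, so König's lemma gives the second. ∎

### 2.2 Active Cycles and $k$-Safety

A *cycle* is a sequence $\sigma=(r_1,\dots,r_n)$ of rules with $n\ge2$ and $r_1=r_n$. It is a *$k$-cycle*, for $k\geq 1$, if the largest number of occurrences of a rule in it is $k+1$. The set of its rules is $\mathsf{Rule}(\sigma)$.

**Definition 2** ([KZY], Definitions 5 and 7)**.** The cycle $\sigma$ is *active* if there is a derivation $t_1,\dots,t_n$, from some database, in which $t_i$ applies $r_i$ and $t_1$ is an ancestor of $t_n$.

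The last requirement is the *chained property*. We take it in the sense explained after Definition 5 of [KZY] and used in the proof of its Theorem 1: each step on the chain uses an atom newly derived by the preceding one. As stated there, other steps, including independent ones, may occur in between.

An *acyclicity condition* is a class $\Delta$ of rule sets that is closed under subsets and whose members have a finite skolem chase on every database. Examples are weak acyclicity (WA), joint acyclicity and model-faithful acyclicity; see Cuenca Grau et al. (2013). Throughout, $\Delta$ is an arbitrary acyclicity condition.

**Definition 3** ([KZY], Definitions 9 and 10)**.** For $k\ge1$, a rule set belongs to $k\text{-}\mathsf{safe}(\Phi_\Delta)$ if $\mathsf{Rule}(\sigma)\in\Delta$ for each of its active $k$-cycles $\sigma$.

We write $\mathsf{NAC}$ for the class of rule sets with *no active cycle*. By Lemma 1(i), $R\in\mathsf{NAC}$ exactly when no chain in any derivation repeats a rule. Both $\Delta$ and $\mathsf{NAC}$ are contained in every $k\text{-}\mathsf{safe}(\Phi_\Delta)$.

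### 2.3 A Four-Rule Example

**Example 1.** For $m\ge3$, let $E_m$ be the rule set of the introduction with panels of size $m$. For $i\in\{0,1\}$ it contains

$$
\begin{array}{ll}
s_i:& A_i(x)\to B_i(x)\\
r_i:& G_i(x_1,\dots,x_m),B_i(x_1),\dots,B_i(x_m)\to\exists\mathbf y\ N(x_1,y_1),G_{\bar\imath}(y_1,\dots,y_m),A_{\bar\imath}(y_1),\dots,A_{\bar\imath}(y_m).
\end{array}
$$

We claim that every active cycle contains some $s_i$ at least $m$ times. A parent of an $s_i$-step applies $r_{\bar\imath}$, and a parent of an $r_i$-step applies $s_i$ or $r_{\bar\imath}$. So a chain that repeats a rule contains, for some $i$, an $r_{\bar\imath}$-step $t$ followed by an $r_i$-step $t'$, with at most one $s_i$-step in between.

A triggering atom of $t'$, and hence its $G_i$-atom, contains a null created by $t$. The only $G_i$-atom with such a null is the one produced by $t$. Thus $t'$ needs $B_i$ on $m$ distinct nulls, which takes $m$ steps of $s_i$. This proves the claim.

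Now take the database $\{G_0(a_1,\dots,a_m),B_0(a_1),\dots,B_0(a_m)\}$. It shows that $(r_0,s_1^m,r_1,s_0^m,r_0)$ is an active $(m-1)$-cycle, where exponents denote repetition. Every model of this database and $E_m$ contains an infinite $N$-walk, so every finite model contains an $N$-cycle. The skolem chase has none, because each of its $N$-edges leads to a deeper term. No finite model maps into the skolem chase, so $E_m\notin\mathsf{FES}$.

## 3 Earlier Work on Rule Dependencies

Termination conditions based on dependencies between two rules go back to Baget (2004) and Deutsch et al. (2008). The latter apply weak acyclicity to the cyclic parts of a dependency graph, a device we reuse in Section 7. Longer sequences of steps are examined by Meier et al. (2009) and in the $k$-dependencies of Baget et al. (2011). Carral et al. (2017) adapt several skolem acyclicity conditions to the restricted chase. To our knowledge, the failure of the hierarchy of [KZY] has not been reported, and no bounds on a sound choice of $k$ are known.

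Delivorias et al. (2018, 2021) show that it is decidable whether the restricted chase has depth at most a given $k$ on all databases. They restrict a derivation to the ancestors of one atom, which is the idea behind Lemmas 1 and 7. Bourhis et al. (2019) prove the breadth-first version of this problem coNExpTime-complete for Datalog. Theorem 11 differs in applying to every criterion between two fixed classes. It also yields the exact complexity of the depth problem over all restricted derivations.

Our chains are essentially the *trails* of Küchenmeister et al. (2026). They prove it undecidable whether a trail connects two given rules, and introduce a decidable relaxation that assumes side atoms when they are needed. The open derivations of Section 7 are a relaxation of a similar kind.

Two encodings are borrowed. The representation of exponential tilings by overlapping squares is due to Dantsin and Voronkov (1997), and was used for nonrecursive existential rules by Lukasiewicz et al. (2015). Encoding a quantified Boolean formula in the activeness of a trigger is familiar from the $\Sigma_2^p$-hardness of rule reliances; see González et al. (2022).

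## 4 Direction of the Hierarchy

An active cycle can be lengthened by steps on fresh constants. This needs an argument, because rules with constants or disconnected heads let such steps interfere with the existing ones.

**Lemma 3 (Padding).** Let $t_1,\dots,t_n$ be a derivation with instances $I_0,\dots,I_n$. Let $s_1,\dots,s_q$ be rules, not necessarily distinct, such that each $s_j$ has

(a) a trigger on $I_0$ that is not active on $I_1$, and

(b) an active trigger on some instance $J_j\supseteq I_1$.

Then there is a derivation $t_1,u_1,\dots,u_q,t_2,\dots,t_n$ in which $u_j$ applies $s_j$ and all parent pairs among the $t_i$ are preserved.

*Proof.* Let $F_j$ be a copy of $body(s_j)$ with its variables replaced by fresh constants, different ones for different $j$. Let $u_j$ be the corresponding trigger and $O_j$ its output. Add all $F_j$ to $I_0$.

By (a), there is a map $g$ that fixes the old terms and the constants of $R$, sends each $F_j$ into $I_0$, and sends each $O_j$ into $I_1$. It maps the new instance before $t_i$ into $I_{i-1}$, so $t_i$ stays active by (1). An atom that $t_i$ used to produce is fixed by $g$ and is not in $I_{i-1}$. Hence $t_i$ still produces it.

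The fresh constants of $F_j$ occur in no $F_l$ or $O_l$ with $l\ne j$. Redefine $g$ on them to follow the trigger in (b). The resulting map sends the instance before $u_j$ into $J_j$, and sends $u_j$ to an active trigger. By (1), $u_j$ is active. ∎

**Theorem 4.** If a $j$-cycle is active, then for every $k\ge j$ some $k$-cycle with the same set of rules is active. For all $k\ge1$,

$$(k+1)\text{-}\mathsf{safe}(\Phi_\Delta)\subsetneq k\text{-}\mathsf{safe}(\Phi_\Delta)\qquad\text{and}\qquad k\text{-}\mathsf{safe}(\Phi_\Delta)\not\subseteq\mathsf{FES}.$$

*Proof.* Let $t_1,\dots,t_n$ witness an active $j$-cycle with first and last rule $r$. The rule $r$ satisfies (a) through $t_1$ and (b) through $t_n$. By Lemma 3 we can insert $r$-steps until there are exactly $k+1$ of them. This proves the first claim, and with it the inclusion.

By Example 1, $E_{k+2}$ has no active $k$-cycle, so it is in $k\text{-}\mathsf{safe}(\Phi_\Delta)$. It is not in $\mathsf{FES}$, hence not in $\Delta$. It has an active $(k+1)$-cycle that uses all its rules, so it is not in $(k+1)\text{-}\mathsf{safe}(\Phi_\Delta)$. ∎

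**Example 2.** With shortened predicate names, the running example $R_2$ of [KZY] is

$$
\begin{array}{ll}
r_3:& B(x,y)\to\exists u\ T(u),A(x,u),A(u,x)\\
r_4:& B(x,y),A(x,z),A(z,x)\to\exists v\ T(v),B(z,v).
\end{array}
$$

From $\{B(a,a')\}$, the skolem chase is infinite and the 1-cycle $(r_3,r_4,r_3)$ is active. By Theorem 4, $R_2$ belongs to no class $k\text{-}\mathsf{safe}(\Phi_\Delta)$, although [KZY] places it at level 2. We return to it in Section 7.

## 5 The Threshold for Soundness

Raising $k$ makes the test reject more rule sets. We now ask when it has rejected all non-terminating ones of a given size.

### 5.1 The Lower Bound

The difficulty is that a database may supply any intermediate result for free. Putting two copies of a computation in a ring overcomes this. Wherever a cycle starts, it must run one of the copies in full, on fresh nulls.

**Definition 4.** A *module* is a constant-free rule set $M$ with two distinct unary predicates $\mathit{In}$ and $\mathit{Out}$, such that:

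- $M$ is nonrecursive: its predicates can be ordered so that, in each rule, all body predicates precede all head predicates;
- every body is connected through shared variables.

The rule set $\mathsf{Ring}(M)$ consists of two copies $M_0,M_1$ of $M$ over disjoint predicates, together with the following rules for $i\in\{0,1\}$, where $N_0,N_1$ are new:

$$e_i:\ \mathit{Out}_{\bar\imath}(x)\to\exists y\,N_i(x,y)\qquad\qquad e'_i:\ N_i(x,y)\to \mathit{In}_i(y).$$

**Lemma 5.** Let $M$ be a module.

(i) Suppose a derivation of $\mathsf{Ring}(M)$, from any database, has a chain that repeats a rule. Then, for some $i$ and some null $c$, a subsequence of its steps is a derivation of $M_i$ from $\{\mathit{In}_i(c)\}$ that produces an $\mathit{Out}_i$-atom.

(ii) If $M\cup\{\mathit{In}(c)\}\models \mathit{Out}(c)$ for a constant $c$, then $\mathsf{Ring}(M)\notin\mathsf{FES}$.

*Proof.* (i) A chain moves through the rules in the cyclic order $e_0,e_0',M_0,e_1,e_1',M_1$. It cannot repeat a rule while it stays in one $M_i$, since $M_i$ is nonrecursive. A chain that repeats a rule therefore contains steps of both $e_0$ and $e_1$. So it has a segment consisting of an $e_i$-step $t$, an $e'_i$-step, one or more $M_i$-steps, and an $e_{\bar\imath}$-step.

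Let $c$ be the null created by $t$. We mark terms and steps as *inner* in the order of the derivation. The term $c$ is inner. An $M_i$-step is inner if one of its triggering atoms contains an inner term, and then the nulls it creates are inner.

We claim that an atom over the predicates of $M_i$ that contains an inner term has only inner terms, and is either $\mathit{In}_i(c)$ or produced by an inner step. The proof is by induction along the derivation.

- Database atoms contain no nulls.
- An $e'_i$-step outputs $\mathit{In}_i(y)$, where $y$ is a constant or was created by an $e_i$-step. Such a term is inner only if it is $c$.
- For an inner step, the induction hypothesis and the connected body show that all terms in its triggering atoms are inner. Since $M$ has no constants, so are all terms in its output.
- The output of any other $M_i$-step contains no inner term.

By the claim, inner steps use only $\mathit{In}_i(c)$ and atoms produced by inner steps. By (1), they stay active when all other atoms are removed. So they form a derivation from $\{\mathit{In}_i(c)\}$.

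The first $M_i$-step of the segment uses $\mathit{In}_i(c)$, so it and all later $M_i$-steps of the segment are inner. The last of them produces the $\mathit{Out}_i$-atom that triggers $e_{\bar\imath}$.

(ii) As $M$ is constant-free, it entails $\forall x\,(\mathit{In}(x)\to \mathit{Out}(x))$. Every model of $\mathsf{Ring}(M)$ and $\{\mathit{Out}_1(a)\}$ therefore has an infinite walk along $N_0\cup N_1$, and every finite model has a cycle of such edges. In the skolem chase each such edge leads to a deeper term. So no finite model is universal. ∎

**Theorem 6.** For every $m\ge2$ there is a rule set $R\notin\mathsf{FES}$ of size $28m+16$, expressible in OWL 2 EL, such that every active cycle contains some rule at least $2^m$ times. In particular, $R\in k\text{-}\mathsf{safe}(\Phi_\Delta)$ for all $\Delta$ and all $1\le k\le2^m-2$.

*Proof.* Let $M$ have $\mathit{In}=A_0$, $\mathit{Out}=B_0$, and the following rules, for $0\le j<m$:

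$$
\begin{array}{l}
A_j(x)\to\exists y,z\ L_j(x,y),L'_j(x,z),A_{j+1}(y),A_{j+1}(z)\\
A_m(x)\to B_m(x)\\
L_j(x,y),L'_j(x,z),B_{j+1}(y),B_{j+1}(z)\to B_j(x).
\end{array}
$$

This is a module of size $14m+2$, so $R=\mathsf{Ring}(M)$ has the stated size. The rules $e'_i$ are range axioms, and all other rules are $\mathcal{EL}$ concept inclusions.

In a derivation of $M$ from $\{A_0(c)\}$, a rule of the first kind is applied at most once to each term. So the edges form a binary tree with root $c$, and $A_j$ holds exactly at depth $j$. For $j<m$, the atom $B_j(x)$ can be produced only if $x$ has depth $j$ and $B_{j+1}$ holds at both its children.

Producing a $B_0$-atom therefore takes $2^m$ applications of $A_m(x)\to B_m(x)$, and the full tree does yield $B_0(c)$. The two parts of Lemma 5 complete the proof. ∎

### 5.2 The Upper Bound

Put
$$\beta(R)=b\prod_{r\in R}b_r .$$
Since $b^2\le2^{b+1}$ and $b_r\le2^{b_r}$, we have $\beta(R)\le2^{1+\sum_r b_r}\le2^{\|R\|}$.

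**Lemma 7.**

(i) If no chain ending in a step $w$ repeats a rule, then at most $\prod_{r\in R}b_r$ chains lead from parentless steps to $w$.

(ii) If a derivation has a chain that repeats a rule, then a finite subsequence of its steps witnesses an active $j$-cycle with $j\le\beta(R)$. Its starting instance contains $I_0$, and its instances are contained in an instance of the given derivation.

*Proof.* (i) We show that the number is at most $\prod_{r\in C}b_r$ whenever all chains ending in $w$ use only rules from $C\subseteq R$. This is clear if $w$ has no parent. Otherwise let $w$ apply $r$. It has at most $b_r$ parents, and the chains ending in them use only rules from $C\setminus\{r\}$. The claim follows by induction on $|C|$.

(ii) Let $v$ be the first step that has an ancestor $u$ with the same rule. Part (i) applies to each parent of $v$, so at most $\beta(R)$ chains lead from parentless steps to $v$. They cover all ancestors of $v$, and on each of them the steps before $v$ have distinct rules. Thus each rule occurs at most $\beta(R)+1$ times among $v$ and its ancestors. Restrict to these steps by Lemma 1(ii), keeping $I_0$, and take the suffix that starts at $u$. ∎

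The cycle found in this way may well satisfy $\Delta$. Padding repairs this.

**Theorem 8.** If $k\ge\beta(R)$ and $R\in k\text{-}\mathsf{safe}(\Phi_\Delta)$, then $R$ has no infinite derivation.

*Proof.* Suppose there is one, and let $S$ be the set of rules it applies infinitely often. Pass to a suffix that uses only rules from $S$ and starts after every rule of $S$ has been applied. This suffix is an infinite derivation of $S$, so $S\notin\Delta$.

By Lemmas 2 and 7, the suffix yields an active $j$-cycle with $j\le\beta(R)$. Each $s\in S$ satisfies the hypotheses of Lemma 3 for its witness: an $s$-step before the suffix gives (a), and a sufficiently late $s$-step gives (b).

Insert one step for each rule of $S$ that is missing from the cycle. The result is an active $j$-cycle with rule set $S$. Theorem 4 turns it into an active $k$-cycle with rule set $S$, contradicting $k$-safety. ∎

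For linear rules $\beta(R)=1$, so every level is sound on them. In general, Theorems 6 and 8 give the following.

**Corollary 9.** Let $K_\Delta(n)$ be the least $k\ge1$ such that every member of $k\text{-}\mathsf{safe}(\Phi_\Delta)$ of size at most $n$ is in $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. For $n\ge72$,

$$2^{\lfloor (n-16)/28\rfloor}-1\ \le\ K_\Delta(n)\ \le\ 2^n .$$

We can also describe what is left beyond the threshold. Call $R$ *plain* if it is constant-free, none of its rules is a tautology, and every connected component of every head contains a frontier variable.

**Proposition 10.** Let $R$ be plain and $k\ge\beta(R)$. Then $R\in k\text{-}\mathsf{safe}(\Phi_\Delta)$ if and only if $R\in\Delta\cup\mathsf{NAC}$.

*Proof.* The "if" direction is clear. Suppose $R$ is $k$-safe and not in $\mathsf{NAC}$. By Lemma 7 and Theorem 4, it has an active $k$-cycle. For each missing rule, add a copy of its body on fresh constants to the database, and apply the rule to that copy after the first step.

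Every instance is now a union of parts with disjoint terms. By plainness, an extension of one of the applied triggers maps the head into the part where the trigger lies. So the old steps stay active. The new steps are active because no rule is a tautology. We obtain an active $k$-cycle with rule set $R$, whence $R\in\Delta$. ∎

## 6 Complexity of Membership

One might try to save a cheap test by counting only the steps on the chain, by forbidding independent steps, or by choosing other critical databases. Any variant that rejects only after finding an active cycle still accepts all of $\mathsf{NAC}$. The next theorem covers all such variants.

**Theorem 11.** Every class $\mathcal C$ with $\mathsf{NAC}\subseteq\mathcal C\subseteq\mathsf{FES}$ is coNExpTime-hard under polynomial-time reductions. This holds even for constant-free rules with one head atom, at most nine body atoms, and arity at most six.

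*Proof.* The following problem is NExpTime-complete (see Dantsin and Voronkov 1997). We are given a finite set of tiles, horizontal and vertical compatibility relations, a tile $a_0$, and $m\ge1$ in unary. Is there a tiling of the $2^m\times2^m$ square with $a_0$ in the top left corner?

We build a module $M$. The atom $S_j(w,z,x_1,x_2,x_3,x_4)$ will say that $z$ is a tiling of side $2^j$ with quadrants $x_1,\dots,x_4$, listed row by row. For each tile $a$, and for each $2\times2$ tiling $(a_1,a_2,a_3,a_4)$, take

$$
\begin{array}{l}
\mathit{In}(w)\to\exists x\,T_a(w,x)\\
T_{a_1}(w,x_1),\dots,T_{a_4}(w,x_4)\to\exists z\,S_1(w,z,x_1,x_2,x_3,x_4).
\end{array}
$$

For $1\le j<m$, take

$$\bigwedge_{1\le p,q\le3}S_j(w,y_{pq},x_{p,q},x_{p,q+1},x_{p+1,q},x_{p+1,q+1})\to\exists z\,S_{j+1}(w,z,y_{11},y_{13},y_{31},y_{33}).\tag{2}$$

The corner is tracked by the following rules, for $1\le j\le m$:

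$$
\begin{array}{l}
T_{a_0}(w,x)\to C_0(w,x)\\
C_{j-1}(w,x_1),S_j(w,z,x_1,x_2,x_3,x_4)\to C_j(w,z)\\
C_m(w,z)\to \mathit{Out}(w).
\end{array}
$$

These rules are nonrecursive, and $w$ connects each body. So $M$ is a module. The rule set $\mathsf{Ring}(M)$ has polynomial size and the stated form.

Consider the skolem chase of $M$ from $\{\mathit{In}(c)\}$. Every atom in it has first argument $c$. A term $x$ with $T_a(c,x)$ has *level* $0$ and denotes the tile $a$. A term $z$ with $S_j(c,z,x_1,\dots,x_4)$ has level $j$ and denotes the square whose quadrants are denoted by $x_1,\dots,x_4$. This is well defined, since the skolem term $z$ determines $x_1,\dots,x_4$.

We claim that denotation is a bijection from the terms of level $j$ to the tilings of side $2^j$. This is clear for $j\le1$. Assume it up to some $j$ with $1\le j<m$.

A match of (2) describes a square of side $2^{j+1}$, cut into sixteen blocks, in which all nine $2\times2$ groups of adjacent blocks are tilings. Any two adjacent cells lie in a common group, so the square is a tiling.

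Conversely, the nine groups of a tiling of side $2^{j+1}$ are denoted by terms of level $j$. By injectivity at level $j-1$, these terms agree on their shared blocks, so they match (2). Finally, the resulting skolem term is determined by its four quadrant terms, which gives injectivity at level $j+1$. This proves the claim.

By induction, $C_j(c,z)$ holds exactly for the terms of level $j$ with corner tile $a_0$. If the required tiling exists, then $\mathit{Out}(c)$ is entailed, and $\mathsf{Ring}(M)\notin\mathsf{FES}$ by Lemma 5(ii). Otherwise no derivation of $M$ from $\{\mathit{In}(c)\}$ produces an $\mathit{Out}$-atom, and $\mathsf{Ring}(M)\in\mathsf{NAC}$ by Lemma 5(i). Hence $\mathsf{Ring}(M)\in\mathcal C$ exactly when there is no tiling. ∎

So no sound variant of this kind is in PSpace unless PSpace = NExpTime. The lower bound is attained by the original test, run at the level given by Theorem 8.

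**Theorem 12.** Given $R$, each of the following problems is coNExpTime-complete:

(a) whether $R\in\mathsf{NAC}$;

(b) whether $R\in\beta(R)\text{-}\mathsf{safe}(\Phi_\Delta)$, for any fixed $\Delta$ in ExpTime;

(c) given also $k$ in unary, whether all chains in all derivations have at most $k$ steps.

*Proof.* The classes in (a) and (b) lie between $\mathsf{NAC}$ and $\mathsf{FES}$, by Lemma 2 and Theorem 8. So Theorem 11 applies. For (c), use the same reduction with $k=|R|$. A member of $\mathsf{NAC}$ has no chain of more than $|R|$ steps, whereas a rule set outside $\mathsf{FES}$ has an infinite chain.

For the upper bounds, each negative answer has a witness with at most exponentially many steps. For (a) this is Lemma 7. For (b), a $\beta(R)$-cycle has length at most $(\beta(R)+1)|R|$. For (c), a step of rank $k+1$ has at most $b+\dots+b^k$ ancestors.

By Lemma 1(ii), the database can be limited to triggering atoms. Guess the witness, and check activeness by trying all extensions of each trigger. This takes exponential time, as does the test of $\Delta$ in (b). ∎

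For unary $k$, on the other hand, the PSpace bound of [KZY] can be lowered to the second level of the polynomial hierarchy.

**Theorem 13.** Let $\Delta$ be in PTime. Given $R$ and a unary $k\ge1$, deciding $R\in k\text{-}\mathsf{safe}(\Phi_\Delta)$ is $\Pi_2^p$-complete. Hardness holds for each fixed $k\ge1$ and sets of two rules.

*Proof.* To refute membership, guess a derivation with at most $(k+1)|R|$ steps whose database consists of triggering atoms. Check in polynomial time that its rules form a $k$-cycle violating $\Delta$ and that its first step is an ancestor of its last. Activeness of all steps is a coNP condition.

For hardness, let $\Psi=\exists x_1\dots x_p\,\forall y_1\dots y_q\,\neg\varphi$, where $p\ge1$ and $\varphi$ is in 3-CNF. Deciding such formulas is $\Sigma_2^p$-complete. Let $\mathbf v_j$ be the triple of variables of the $j$-th clause. Let $\Gamma$ consist of all atoms $C_j(w,\mathbf e)$ such that $\mathbf e\in\{f,t\}^3$, read as truth values for $\mathbf v_j$, satisfies that clause. Let $R$ consist of

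$$
\begin{array}{ll}
r:& S(x)\to\exists w,f,t\ N(x,w),L(w,x),V(w,f),V(w,t),\Gamma\\
s:& V(w,x_1),\dots,V(w,x_p)\to\exists z,y_1,\dots,y_q\ L(w,z),S(z),\textstyle\bigwedge_j C_j(w,\mathbf v_j).
\end{array}
$$

The skolem chase from $\{S(a)\}$ is infinite, so $R\notin\Delta$.

Chains alternate between $r$ and $s$. So an active cycle contains an $r$-step that is a parent of an $s$-step. The latter maps $w$ to the null created for $w$ by the former. It maps each $x_i$ to one of the accompanying nulls $f,t$, and thus encodes an assignment $\alpha$. If $\alpha$ extended to a model of $\varphi$, the head of $s$ would be satisfied, with $z$ sent to the image of $x$. Since the step is active, $\Psi$ is true.

Conversely, let $\alpha$ witness $\Psi$. From $\{S(a)\}$, apply $r$, then $s$ with $\alpha$, and then $r$ on the new null $z$. The second step is active by the choice of $\alpha$. The third is active because $z$ has no $N$-successor. So $(r,s,r)$ is active, and Theorem 4 shows that $R$ is not $k$-safe for any $k$. Hence $R$ is $k$-safe exactly when $\Psi$ is false. ∎

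## 7 $k$-Stable$(\Delta)$ Rule Sets

Theorem 11 leaves room for a sound hierarchy of cheap tests that reaches $\mathsf{NAC}$ only at high levels. We construct one by asking which rules can have a large past, and which dependencies can have a large future.

To isolate the future of a step, we need the side atoms that its descendants use. Placing them in the database at the start could block earlier steps, so we let them arrive late. An *open derivation* is defined like a derivation, except that finitely many null-free atoms may be added immediately before each step. The step must be active on the enlarged instance.

**Lemma 14.** In an open derivation, let $t$ be equal to $v$ or an ancestor of $v$. Let $X$ be the set of steps on chains from $t$ to $v$, and regard the nulls not created in $X$ as constants. Then $X$ is an open derivation from the instance on which $t$ is applied, and its parent pairs are preserved.

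*Proof.* Before each step of $X$, add those of its triggering atoms that were not produced in $X$. We must check that they contain no null created in $X$.

By induction along the derivation, an atom containing a null created by $x\in X$ is produced by $x$ or by a descendant of $x$. If it is a triggering atom of $y\in X$, its producer is also a parent of $y$, and so belongs to $X$.

Each new instance is contained in the corresponding old one. So the steps stay active and still produce the atoms they produced before. ∎

**Definition 5.** For $k\ge1$, define a directed graph $G_k(R)$ as follows.

- A rule $r\in R$ is a vertex if some derivation of exactly $k$ steps ends with an $r$-step of which all other steps are ancestors.
- A pair $(r',r)$ of vertices is an edge if there is an open derivation $u_1,\dots,u_n$, with $n\ge k$, from a database $J$, such that:
  - $u_1$ applies $r$, and every step lies on a chain from $u_1$ to $u_n$;
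  - some homomorphism $g$ maps $body(r')\cup head(r')$ into $J$, and $g(head(r'))$ contains a triggering atom of $u_1$.

The rule set $R$ is in $k\text{-}\mathsf{stable}(\Delta)$ if every strongly connected component of $G_k(R)$ that contains an edge belongs to $\Delta$.

**Theorem 15.** For all $k\ge1$:

(i) $\Delta\subseteq k\text{-}\mathsf{stable}(\Delta)\subseteq(k+1)\text{-}\mathsf{stable}(\Delta)\subseteq\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$.

(ii) If $R\in\mathsf{NAC}$ and $k>|R|\,\beta(R)$, then $R\in k\text{-}\mathsf{stable}(\Delta)$.

(iii) If $\Delta$ is in PTime and $k$ is given in unary, then membership in $k\text{-}\mathsf{stable}(\Delta)$ is in $\Pi_2^p$.

*Proof.* (i) Dropping the first step of a vertex witness for $k+1$ gives one for $k$. An edge witness for $k+1$ is already one for $k$. So $G_{k+1}(R)$ is a subgraph of $G_k(R)$. The first two inclusions follow because $\Delta$ is closed under subsets.

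For the last inclusion, we show that an infinite derivation excludes stability at every level $k$. Call a step *lasting* if an infinite chain starts in it. The lasting steps are closed under parents, and by Lemma 2 there are infinitely many. Restrict the derivation to them.

By Lemma 2, all but finitely many steps have at least $k-1$ ancestors. Restricting to such a step and its ancestors, and keeping the last $k$ steps, shows that its rule is a vertex. After dropping a finite prefix, all applied rules are therefore vertices.

Let $t'$ be a parent of $t$, and choose $v$ at distance $k-1$ along an infinite chain from $t$. The instance on which $t$ is applied contains the triggering atoms and the output of $t'$. So Lemma 14 gives an edge from the rule of $t'$ to the rule of $t$.

Among the components applied infinitely often, choose one, $C$, that is reachable from no other. Drop a finite prefix containing all steps of the other components that reach $C$. The remaining $C$-steps are closed under parents, so they form an infinite derivation. Hence $C\notin\Delta$, and $C$ contains an edge by Lemma 2.

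(ii) By Lemma 7(i), a step and its ancestors are covered by at most $\beta(R)$ chains, each with at most $|R|$ steps. So $G_k(R)$ has no vertex.

(iii) Vertex witnesses can be taken of polynomial size by Lemma 1(ii). In an edge witness, let $\nu(v)$ be the number of steps on chains from $u_1$ to $v$, and take the first $v$ with $\nu(v)\ge k$. Summing over its parents gives $\nu(v)\le1+b(k-1)$. By Lemma 14, these steps form an edge witness. Its database can be reduced to the image of $g$ and triggering atoms, so it has polynomial size.

To refute membership, guess a strongly connected subgraph with at least one edge, together with witnesses for its vertices and edges. Check that its vertex set is not in $\Delta$, and check the activeness of all steps in coNP. This is correct because $\Delta$ is closed under subsets. ∎

**Example 3.** The rule set $R_2$ of Example 2 is in $5\text{-}\mathsf{stable}(\mathrm{WA})$. There is no edge $(r_3,r_3)$, because $B$ does not occur in the head of $r_3$.

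In a witness for $(r_4,r_3)$, the first step applies $r_3$ at a constant $a$ for which $B(a,a')$ and $T(a')$ are already present. It creates a null $n_1$. No $r_4$-trigger with $z\mapsto a$ is active. The only possible descendants are therefore an $r_4$-step with $z\mapsto n_1$, an $r_3$-step at $n_1$ creating $n_2$, and an $r_4$-step with $z\mapsto n_2$. At $n_2$, the head of $r_3$ is satisfied by $u\mapsto n_1$.

So such a witness has at most four steps, and $r_3$ has no incoming edge in $G_5(R_2)$. The only component that can contain an edge is $\{r_4\}$, which is weakly acyclic.

## 8 Discussion

Example 1 contradicts Theorems 3 and 5 and Proposition 8 of [KZY]. It also refutes termination for the Datalog-first version of $k$-safety proposed there, since no order of rule applications can reach a finite model. The simulation of a given path on restricted critical databases, in Theorems 1 and 2 of that paper, is neither used nor contradicted here.

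The gap lies in the passage from an infinite derivation to an active $k$-cycle. An infinite chain does contain a segment whose rules form a $k$-cycle. Executing that segment may require side steps, and these count towards $k$ as well. Theorem 6 shows that exponentially many can be unavoidable.

Our results depend on the definition of activeness to different degrees. The descending inclusion in Theorem 4, Theorem 8 and Proposition 10 use the fact that Definition 2 admits independent steps. Example 1 and Theorems 6 and 11 use only that the last step of an active cycle depends on the first. They remain valid under every stricter notion of activeness.

Table 1 of [KZY] reports counts of accepted ontologies that increase from $k=1$ to $k=6$. By Theorem 4, these cannot be exact membership counts for the classes as defined. We have not examined the implementation and draw no conclusion about the individual ontologies.

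## 9 Conclusion and Future Work

Testing $k$-cycles certifies termination once $k$ is exponential in the size of the rule set, and in the worst case no earlier. Accepting all rule sets without an active cycle makes any sound criterion coNExpTime-hard. Cheaper sound tests exist if some of those rule sets are deferred to high levels, as in the $k$-stable hierarchy.

Corollary 9 leaves the constant in the exponent open. It also remains to determine the complexity of $\mathsf{NAC}$ for the Horn description logics used in practice, and to evaluate low levels of the $k$-stable hierarchy on real ontologies.

## References

Baget, J.-F. 2004. Improving the forward chaining algorithm for conceptual graphs rules. *KR*.

Baget, J.-F., Mugnier, M.-L., and Thomazo, M. 2011. Towards farsighted dependencies for existential rules. *RR*, 30–45.

Bourhis, P., Leclère, M., Mugnier, M.-L., Tison, S., Ulliana, F., and Gallois, L. 2019. Oblivious and semi-oblivious boundedness for existential rules. *IJCAI*. arXiv:2006.08467.

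Carral, D., Dragoste, I., and Krötzsch, M. 2017. Restricted chase (non)termination for existential rules with disjunctions. *IJCAI*.

Carral, D., Gerlach, L., Larroque, L., and Thomazo, M. 2025. Restricted chase termination: you want more than fairness. *Proc. ACM Manag. Data* 3(2), Article 109.

Cuenca Grau, B., Horrocks, I., Krötzsch, M., Kupke, C., Magka, D., Motik, B., and Wang, Z. 2013. Acyclicity notions for existential rules and their application to query answering in ontologies. *JAIR* 47.

Dantsin, E., and Voronkov, A. 1997. Complexity of query answering in logic databases with complex values. *LFCS*.

Delivorias, S., Leclère, M., Mugnier, M.-L., and Ulliana, F. 2018. On the $k$-boundedness for existential rules. *RuleML+RR*, 48–64.

Delivorias, S., Leclère, M., Mugnier, M.-L., and Ulliana, F. 2021. Characterizing boundedness in chase variants. *TPLP* 21(1), 51–79.

Deutsch, A., Nash, A., and Remmel, J. 2008. The chase revisited. *PODS*.

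Fagin, R., Kolaitis, P., Miller, R., and Popa, L. 2005. Data exchange: semantics and query answering. *Theoretical Computer Science* 336(1).

González, L., Ivliev, A., Krötzsch, M., and Mennicke, S. 2022. Efficient dependency analysis for rule-based ontologies. *ISWC*.

[KZY] Karimi, A., Zhang, H., and You, J.-H. 2020. Restricted chase termination for existential rules: a hierarchical approach and experimentation. arXiv:2005.05423. All definitions and statement numbers cited here refer to this version.

Küchenmeister, N., Ivliev, A., Arndt, D., and Krötzsch, M. 2026. Stratified negation in RDF rules: a correct approach (extended version). arXiv:2607.28778.

Lukasiewicz, T., Martinez, M. V., Pieris, A., and Simari, G. I. 2015. From classical to consistent query answering under existential rules. *AAAI*.

Meier, M., Schmidt, M., and Lausen, G. 2009. On chase termination beyond stratification. *PVLDB* 2(1).
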